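# When Parameter Counting Is Right: A Dimension Threshold for Generalization in Data Re-Uploading Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

VC theory guarantees that a quantum classifier with $d$ trainable angles generalizes from about $d\log d$ samples. Such guarantees are usually considered pessimistic, because they ignore both the target and the training procedure. We show that for deep data re-uploading classifiers on a fixed number of qubits, they have the right exponent for *every* target once the data has intrinsic dimension at least two. At most a fraction $\exp(-d^{1-\epsilon})$ of the parameter space beats random guessing by a constant, even if all labels are equal. A typical circuit that fits $N\le d^{1-\epsilon}$ samples has test error $1/2+o(1)$. Gradient descent from random initialization fits all but a small fraction of such a sample within $Nd^{o(1)}$ steps, while its test error stays at chance. Dimension two is critical: for data of dimension $s<2$ the lower bound becomes $d^{s/2-\epsilon}$, and we match it for single-qubit circuits. The main tool is a multiscale spectral gap inequality for random walks on unitary-valued functions.

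## 1 Introduction

A capacity bound tells us how many samples are enough, but not whether a model needs them. Classical networks can fit random labels and still learn natural targets from far fewer samples than they have parameters (Zhang et al., 2017). One explanation is that simple functions occupy a large part of their parameter space (Valle-Pérez et al., 2019). For quantized networks, a random interpolator provably learns at a rate governed mainly by the size of the teacher (Buzaglo et al., 2024). Does a quantum machine learning (QML) model enjoy the same discount, or must it pay for every parameter even when the target is simple?

Our starting point is the study of Anonymous (2026). It bounds the VC dimension of circuits with $d$ single-use Pauli rotations by $O(d\log d)$, in line with Caro et al. (2022). Its experiments indicate that re-uploading classifiers (Pérez-Salinas et al., 2020) on classical data follow VC trends: large models fit the training set and guess on the test set. It leaves open which property of the data governs this behavior.

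Other work points in both directions. Gil-Fuster et al. (2024) argue from randomization tests that uniform bounds cannot explain generalization in QML. Peters & Schuld (2023) construct models that overfit benignly. Kempkes et al. (2026) derive double descent in risk bounds under spectral assumptions and observe it in re-uploading circuits. Barthe & Pérez-Salinas (2024) show that a random univariate circuit with $L$ layers mostly uses frequencies of order $\sqrt L$, and read this as protection against overfitting.

On the negative side, Wang et al. (2025) trace chance-level predictions to a growing number of independent Gaussian features. Senge (2026) reports a worst-case lower bound, with random labels, that matches the bound of Caro et al. Neither result determines how many samples a deep circuit needs for a fixed, easy task in fixed dimension.

**Contributions.** We determine the exponent of this sample size for the ring architecture used in the experiments of Anonymous (2026), as the depth grows.

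- On data of dimension at least two, the circuits that beat chance on any given task have probability at most $\exp(-d^{1-\epsilon})$. Typical fits therefore start to generalize only at $N=d^{1+o(1)}$.
- On data of dimension $s<2$, typical fits need $d^{s/2-\epsilon}$ samples, and this exponent is attained on one qubit. A typical single-qubit fit learns every labeling of an interval from about $\sqrt d$ samples, but no labeling of a square from $d^{1-\epsilon}$.
- Gradient descent memorizes without learning. This holds with a nearly linear number of parameters and needs no assumption on the loss landscape.

## 2 Background

### 2.1 Binary Classification

Let $\mathcal D$ be a distribution of pairs $(x,y)\in[0,2\pi]^p\times\{-1,+1\}$ with input marginal $\mu$. The training set $S$ consists of $N$ independent draws. The classifier $\operatorname{sgn}f_\theta$ has risk $R(\theta)$ and empirical risk $\hat R_S(\theta)$ under the 0-1 loss. The margin of an example is $yf_\theta(x)$.

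### 2.2 Re-Uploading Classifier

Fix the input dimension $p$ and the number of qubits $n\neq3$, and put $D=2^n$. The model is

$$f_\theta(x)=\langle0|U_\theta(x)^\dagger O\,U_\theta(x)|0\rangle,\qquad U_\theta=EW_L\Lambda_{L-1}\cdots\Lambda_0,\qquad \Lambda_l(x)=A_{l+1}(x)\,E\,W_l .$$

Its components are as follows.

- $O$ is a Pauli string other than the identity.
- $W_l$ applies $R_zR_yR_z$ with three trainable angles to each qubit, so $d=3n(L+1)$.
- $E=\mathrm{CNOT}_{n-1\to0}\mathrm{CNOT}_{n-2\to n-1}\cdots\mathrm{CNOT}_{0\to1}$, with $E=I$ for $n=1$.
- $A_l(x)=\bigotimes_jR_y(x_{a(l,j)})$. The schedule $a$ is fixed, periodic in $l$, and uses every feature. Round-robin encoding is an example.

We write $\mathbb P$ for a law under which the angles are independent, with a common, fixed, positive $C^1$ density on the circle. This covers uniform initialization and Gaussian initialization of any fixed variance. All limits are taken as $d\to\infty$.

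Let $H$ be the distribution function of $\langle0|U^\dagger OU|0\rangle$ for Haar-random $U$. Its density is proportional to $(1-u^2)^{D/2-1}$, so $H(0)=1/2$.

### 2.3 Dimension of the Data

Let $\mathbb B(x,\rho)$ be the closed ball in the maximum norm. The data enters our lower bounds through one number,

$$N_*=\frac dK,\qquad K=\sup_{x,\ \rho\ge d^{-1/2}}\frac{\mu(\mathbb B(x,\rho))}{\rho^2}. \tag{1}$$

It does not depend on the labels, and $\pi^{-2}\le K\le d$.

We say that $\mu$ has *dimension at least $s$* if $\mu(\mathbb B(x,\rho))\le C\rho^s$ for all $x,\rho$. Then

$$N_*\ge c\,d^{\min(s/2,\,1)}.$$

It has *dimension at most $s$* if $C\rho^{-s}$ balls of radius $\rho$ cover its support for all $\rho\le1$. A bounded density on a compact smooth $s$-dimensional submanifold has both properties.

## 3 Sample Size Analysis

Section 3.1 summarizes the thresholds and Section 3.2 explains the method. Section 3.3 bounds the volume of useful classifiers. Sections 3.4 and 3.5 turn this into lower and upper bounds on the sample size.

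### 3.1 Summary of Thresholds

Fix $\beta\in(0,1/4)$. A *typical fit* $\hat\theta$ is a draw from $\mathbb P$ conditioned on $\hat R_S\le\beta$.

Table 1: Sample sizes at which a typical fit fails or succeeds. The lower bounds hold for all labels. Starred entries are for one qubit, under the hypotheses of Theorem 3.3.

| Data | $R(\hat\theta)\to1/2$ | $R(\hat\theta)\le2\beta$ | Ref. |
|---|---|---|---|
| Dimension $s\ge2$ | $N\le d^{1-\epsilon}$ | $N\gg d\log d$ | Theorem 3.2 |
| Dimension $s<2$ | $N\le d^{s/2-\epsilon}$ | $N\gg d^{s/2}$ (*) | Theorems 3.2, 3.3 |
| Uniform on an interval | $N\le d^{1/2-\epsilon}$ | $N\gg\sqrt d$ (*) | Theorems 3.2, 3.3 |

### 3.2 Proof Strategies

At a single input, a random deep circuit is a random walk that approaches Haar measure (see Wang & Liu, 2026, for one qubit). We need to control this walk at nearly $d$ inputs at once. Passing from high moments to large deviations is standard (Low, 2009). Moment-independent gaps are also known for ordinary random circuits (Chen et al., 2024), but there every copy of the system sees the same gates. Here the copies must decorrelate through the data alone, and neighboring inputs receive almost identical gates.

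We consider a vector that is nearly invariant under a few layers, and ask how much it moves under rotations supported on a small cell of input space. Passing from a cell to subcells $b$ times smaller costs a factor of about $b^2$ in squared displacement. We show that this single payment covers all subcells together. Data of dimension $s$ occupies about $b^s$ subcells, so the average cost per cell stops growing exactly when $s\ge2$. Proposition A.5 states the resulting inequality.

The construction uses quantum signal processing (Low & Chuang, 2017; Yu et al., 2022) and bias reduction in the spirit of Naor & Naor (1993). Noncommuting rotations are combined as in the detectability lemma (Anshu et al., 2016).

### 3.3 Volume of Classifiers That Beat Chance

The full proof of the following result is in Appendix A.3.

**Theorem 3.1 (No target is favored).** *For all $\epsilon,\beta>0$, all sufficiently large $d$, and every $\mathcal D$ with $N_*\ge d^\epsilon$,*

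$$\boxed{\ \mathbb P\Big\{\sup_u\big|\Pr_{\mathcal D}[yf_\theta(x)\le u]-H(u)\big|>\beta\Big\}\le\exp(-N_*d^{-\epsilon}).\ }$$

*In particular, the same bound holds for $\mathbb P\{|R(\theta)-1/2|>\beta\}$.*

*Proof sketch.* The $k$-th moment of a margin statistic is a matrix element of the averaged circuit at $k$ random inputs. By Lemma A.6, most of these inputs are well spread. Proposition A.5 then gives a contraction rate of about $1/K$ per layer, hence about $N_*$ in total. We take $k$ slightly below $N_*$. □

### 3.4 Typical Fits Below the Threshold

The full proof is in Appendix A.5.

**Theorem 3.2 (Lower bound for every target).** *Let $\mu$ have dimension at least $s>0$, and let the labels be arbitrary. Suppose $N\to\infty$ and $N\le d^{\min(s/2,1)-\epsilon}$ for some $\epsilon>0$. Then a typical fit exists with probability $1-o(1)$, and*

$$\boxed{\ R(\hat\theta)\to\tfrac12\quad\text{in probability}.\ }$$

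*Conversely, if $N/(d\log d)\to\infty$, then with probability $1-o(1)$ every $\theta$ with $\hat R_S(\theta)\le\beta$ has $R(\theta)\le2\beta$.*

*Proof sketch.* Theorem 4.1 below implies that the fitting circuits have probability at least $\exp(-Nd^{o(1)})$. This is far more than the probability of beating chance. The converse is the known VC bound. □

### 3.5 Data of Dimension Below Two

The *mirror schedule* repeats the features in the order $1,\dots,p,p,\dots,1$. For $p=1$ it gives the usual univariate model. The full proof is in Appendix A.6.

**Theorem 3.3 (Matching upper bound).** *Take $n=1$, uniform angles, the mirror schedule, and depths divisible by $2p$. Let $\mu$ have dimension at most $s$. Suppose some fixed circuit $f^*$ of this family has $\Pr_{\mathcal D}[yf^*(x)\le0]<\beta/2$. If $N/d^{s/2}\to\infty$, then with probability $1-o(1)$ a typical fit exists and*

$$\boxed{\ R(\hat\theta)\le2\beta.\ }$$

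*Proof sketch.* A random circuit is approximately determined by its values at $O(d^{s/2})$ inputs. With probability $\exp(-O(d^{s/2}))$, its first layers imitate $f^*$ and the two halves of the remainder cancel. □

For $p=1$, such an $f^*$ exists whenever $\mu$ has a density and $y$ is a measurable function of $x$. Indeed, trigonometric polynomials are dense in $L^2(\mu)$, and each real one is a circuit output after rescaling (Anonymous, 2026, Lemma A.20).

## 4 Generalization Under Gradient Descent

Fix a loss $\ell\in C^2([-1,1])$ with $\ell\ge0$ and $\ell'<0$ on $(-1,0]$. Put $\bar\ell=\int\ell\,dH$ and $C_\ell=\|\ell'\|_\infty+\|\ell''\|_\infty$. Starting from $\theta_0\sim\mathbb P$, we run

$$\theta_{t+1}=\theta_t-\frac{\eta}{d}\nabla\mathcal L(\theta_t),\qquad \mathcal L(\theta)=\frac1N\sum_{i=1}^N\ell\big(y_if_\theta(x_i)\big),$$

with a fixed $0<\eta\le1/(2C_\ell)$. The full proof is in Appendix A.4.

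**Theorem 4.1 (Memorization without learning).** *Fix $\epsilon,\beta>0$. Suppose $N_*\ge d^\epsilon$ and $N\to\infty$, and put $t_*=\lfloor N_*d^{-\epsilon}\rfloor$. With probability $1-o(1)$ over $S$ and $\theta_0$,*

$$\boxed{\begin{aligned}&|R(\theta_t)-\tfrac12|\le\beta&&\text{for all }t<t_*,\\ &\hat R_S(\theta_t)\le\bar\ell/\ell(-1)+\beta&&\text{for all but at most }Nd^\epsilon\text{ values of }t<t_*.\end{aligned}}$$

*Proof sketch.* One step multiplies the density of the parameters by at most a constant. Entropy bookkeeping of this kind appears in Duvenaud et al. (2016). The first $t_*$ iterates therefore avoid the exceptional set of Theorem 3.1. They also avoid that of Proposition A.9, so a large training error forces a large gradient. □

For the clipped cross-entropy $\ell(u)=\ln\frac{2+\lambda}{1+u+\lambda}$ we have

$$\bar\ell\le\int\ln\frac2{1+u}\,dH=\sum_{j=D/2}^{D-1}\frac1j\le1,\qquad \ell(-1)=\ln(1+2/\lambda).$$

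Small $\lambda$ thus makes the training error arbitrarily small and the generalization gap arbitrarily close to $1/2$. The proof also shows that the test margins follow the symmetric law $H$. Both facts agree qualitatively with the accuracies and margins reported by Anonymous (2026).

Noise removes the time limit from the first assertion, by an observation of Harel et al. (2025). Langevin dynamics at inverse temperature $\gamma$ preserves the measure $e^{-\gamma\mathcal L}d\theta$. Started from uniform angles, its density is therefore at most $e^{\gamma\|\ell\|_\infty}$ at all times. If $\gamma\le N_*d^{-\epsilon}$, Theorem 3.1 puts it at chance at any prescribed time.

## 5 Conclusion

For deep re-uploading classifiers, the intrinsic dimension of the inputs decides whether parameter counting is pessimistic. Below dimension two, a typical single-qubit fit generalizes from polynomially fewer samples than it has parameters. From dimension two on, the VC sample size is necessary up to a factor $d^{o(1)}$, however simple the labels are. In particular, for typical fits and for gradient descent in the window of Theorem 4.1, a second descent cannot persist as the depth grows at fixed width.

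## 6 Limitations and Future Directions

Our constants depend on $n$, $p$ and the angle density, so the theorems make no numerical prediction at moderate depth. The factors $d^\epsilon$ may be improvable. The three-qubit ring is excluded because the generation argument in Lemma A.2 does not cover it, and Theorem 3.3 is proved for one qubit only.

Theorem 4.1 covers a finite time window and does not treat Adam. For the hinge loss its test error statement applies, but its training error bound is trivial.

Finally, the lower bounds concern typical fits and the stated training procedures. They do not constrain a learner that prunes layers, or one whose initialization variance shrinks with depth. Understanding which such choices restore a preference for simple functions is a natural next step.

## A Proofs

Appendix A.1 develops a calculus for nearly invariant vectors, and Appendix A.2 proves the multiscale inequality. Appendices A.3 and A.4 apply it to margins and gradients. Appendices A.5 and A.6 treat typical fits.

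Fix $\tau\in(0,1/10]$, put $b=\lceil d^\tau\rceil$, and assume $d$ is large. In the theorems we may assume $\epsilon\le1$. Constants $c,C>0$ may depend on all fixed quantities, including $\tau$. In Appendices A.1–A.4 they do not depend on $d$, the data distribution, or the sample.

We write $X\lessapprox Y$ if $X\le C_{\epsilon'}d^{\epsilon'}Y$ for every $\epsilon'>0$. For operators this refers to the semidefinite order. Only boundedly many such relations are ever chained.

We use three known facts.

**(F1)** Let $P(u)=\sum_{|j|\le q}c_je^{2iju}$ satisfy $|P|\le1$ on $\mathbb R$. Then $P(u)$ is the upper left entry of $g_{2q}e^{iuZ}g_{2q-1}\cdots e^{iuZ}g_0$ for some $g_j\in SU(2)$ (Yu et al., 2022, Lemma 3, with the Fejér–Riesz theorem).

**(F2)** For every $q$ there is a fixed product of exponentials $e^{ic_jtH_{\alpha_j}}$, with real $c_j$, that equals $e^{it(H_1+H_2+H_3)}+O(t^{q+1})$ uniformly over Hermitian $H_\alpha$ of bounded norm (Suzuki, 1991).

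**(F3)** If finitely many elements generate the Lie algebra of a compact connected Lie group, then every group element is a product of boundedly many members of their one-parameter subgroups (D'Alessandro, 2002).

### A.1 Nearly Invariant Vectors

Let $G=PU(D)$ and fix inputs $x_1,\dots,x_k$. We identify a function of the input with its $k$ values. A data-dependent gate is then an element of $G^k$, and a data-independent gate is a *constant*. We write $\mathsf x_a$ for the $a$-th coordinate function.

Let $\Pi$ be a finite-dimensional unitary representation of $G^k$ with

$$\|\Pi(g)-\Pi(g')\|\le d^3\max_i\|g_i-g_i'\|. \tag{2}$$

Fix a unit vector $v$, and write $\langle A\rangle=\langle v,Av\rangle$.

A *triple* $(\sigma_1,\sigma_2,\sigma_3)$ is a Clifford conjugate of $(X_0,Y_0,Z_0)$. There are finitely many triples, and every nontrivial Pauli string occurs as some $\sigma_1$. Fix one.

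For $F\in\mathbb R^k$, define $Q_\alpha(F)$ by $\Pi(e^{itF\sigma_\alpha})=e^{itQ_\alpha(F)}$. These Hermitian operators are linear in $F$. Two of them commute if they have the same $\alpha$ or if their functions have disjoint supports. With $\iota=d^{-p-10}$, put

$$\operatorname{cost}(F)=\iota+\sup_{\mathbf a\in S^2}\|\Pi(e^{iF\,\mathbf a\cdot\sigma})v-v\|,\qquad \operatorname{cost}^*(F)=\sup_{|t|\le1}\operatorname{cost}(tF).$$

The displacement of $v$ under a product is at most the sum of the displacements. Hence cost is even and subadditive. By (2), changing a gate by $O(\iota d^{-3})$ changes its displacement by $O(\iota)$.

**Lemma A.1 (Calculus of costs).**

*(a) For $|t|\le1$ and real $\vartheta$, $\operatorname{cost}\big(t[\cos(2F+\vartheta)-\cos\vartheta]\big)\lessapprox\operatorname{cost}(F)$.*

*(b) Let $\Phi:\mathbb R^q\to\mathbb R$ be smooth and $\pi$-periodic in each variable, with $\Phi(0)=0$. Then*
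$$\operatorname{cost}^*(\Phi(F_1,\dots,F_q))\lessapprox\sum_a\operatorname{cost}(F_a).$$
*The constants depend on $\Phi$ only through $q$ and bounds on its derivatives.*

*(c) For every $F$, $\langle\min(1,Q_\alpha(F)^2)\rangle\le C\operatorname{cost}^*(F)^2$. If $|F|\le3$, then also*
$$\operatorname{cost}^*(F)^2\lessapprox\iota^2+\sum_\alpha\langle\min(1,Q_\alpha(F)^2)\rangle.$$

*Proof.* Put $\gamma=\iota d^{-3}$.

(a) The Fourier coefficients of $P_0(u)=\exp(it[\cos(2u+\vartheta)-\cos\vartheta])$ decay exponentially, uniformly in $t$ and $\vartheta$. Truncating and rescaling gives $P$ as in (F1), with $q=O(\log d)$ and $|P-P_0|\le\gamma^2$.

The product $V(u)$ from (F1) lies in $SU(2)$, so it is within $O(\gamma)$ of $\operatorname{diag}(P_0,\overline{P_0})$. Since $P_0(0)=1$, so is $V(u)V(0)^{-1}$. The latter is a product of $2q$ conjugates of $e^{iuZ}$, that is, of rotations by $u$ about fixed axes. Substitute $u=F$ and conjugate to the desired axis.

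(b) Expand $\Phi(u)=\sum_\omega t_\omega[\cos(2\omega\cdot u+\vartheta_\omega)-\cos\vartheta_\omega]$ over $\omega\in\mathbb Z^q$. For any fixed $\epsilon'>0$, the terms with $|\omega|>d^{\epsilon'}$ sum to $O(\gamma)$. Apply (a) to the remaining $O(d^{q\epsilon'})$ terms, using $|t_\omega|\le C$ and $\operatorname{cost}(\omega\cdot F)\le Cd^{\epsilon'}\sum_a\operatorname{cost}(F_a)$. The same argument applies to $t\Phi$ for $|t|\le1$.

(c) The first claim follows from $\int_0^1|e^{it\lambda}-1|^2dt\ge c\min(1,\lambda^2)$. For the second, apply (F2) with $\lceil d^{\epsilon'}\rceil$ steps and a sufficiently high fixed order. This approximates $e^{itF\mathbf a\cdot\sigma}$ to $O(\gamma)$ by $O(d^{\epsilon'})$ factors $e^{it'F\sigma_\alpha}$ with $|t'|\le1$. Each factor has squared displacement at most $4\langle\min(1,Q_\alpha(F)^2)\rangle$. □

Let $m_0$ be the period of the schedule. A *window* consists of $m_0+2$ consecutive layers $\Lambda_l$. Its *transfer operator* $T$ is the $\mathbb P$-average of $\Pi$ applied to the product of these layers. The circuit begins with $r\ge cd$ consecutive disjoint windows. For a given window we write

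$$\delta^2=1-\|Tv\|^2.$$

**Lemma A.2 (One window).** *Every constant $g$ satisfies $\|\Pi(g)v-v\|\le C\delta$. Moreover, $\operatorname{cost}(\mathsf x_a)\le C\delta+\iota$ for every feature $a$ and every triple.*

*Proof.* In this proof, "nearly" means up to $C\delta$. The operator $T$ is a bounded product of unitaries and averages $\bar R$ of single rotations. Each average reduces the squared norm of the current vector $w$ by at most $\delta^2$.

Let $P$ project onto the vectors fixed by that rotation subgroup. The angle density is bounded below, and the mean minimizes mean squared distance. Therefore

$$\|w\|^2-\|\bar Rw\|^2=\mathbb E\|\Pi(R(\vartheta))w-\bar Rw\|^2\ge c\|w-Pw\|^2.$$

Thus $w$ is nearly fixed by the subgroup and by $\bar R$.

Number the layers of the window from zero, and let $v_l$ be the vector before layer $l$. By the Euler decomposition, each $v_l$ is nearly fixed by all constant single-qubit gates. Also, $v_{l+1}$ is nearly $\Pi(A_{l+1}E)v_l$. Since $Y_j$ commutes with $A_{l+1}$, each $v_l$ with $l\le m_0$ is nearly fixed by the constants $\exp(itE^\dagger Y_jE)$.

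These gates and the single-qubit gates generate $\mathfrak{su}(D)$. To see this, note that single-qubit gates turn a Pauli string into any other with the same support. The claim is clear for $n=1$, and for $n=2$ we have $E^\dagger Y_0E=\pm X_0Y_1$. For $n\ge4$,

$$E^\dagger Y_jE=\pm Z_0\cdots Z_{j-1}Y_jX_{j+1}\qquad(1\le j\le n-2).$$

We thus obtain the supports $\{0,\dots,n-2\}$ and $\{0,\dots,n-1\}$. Take two such strings that agree on the smaller set except at qubit $i$. Their commutator has support $\{i,n-1\}$. Two-qubit gates on a connected graph generate $\mathfrak{su}(D)$, which proves the claim.

By (F3), each $v_l$ with $l\le m_0$ is nearly fixed by every constant, including $E$. Hence $v_l$ is nearly $\Pi(\bar A_l)v$, where $\bar A_l=A_l\cdots A_1$. It follows that $v$ is nearly fixed by

$$Z_j\bar A_l^{-1}Z_j\bar A_l=\exp\Big(-iY_j\sum_{l'\le l}\mathsf x_{a(l',j)}\Big).$$

Quotients for consecutive $l$ give $e^{i\mathsf x_aY_j}$ for every $a$ and some $j$. Conjugation by a constant replaces $Y_j$ by any $\mathbf a\cdot\sigma$. □

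### A.2 The Multiscale Inequality

View the inputs in the torus $(\mathbb R/\pi\mathbb Z)^p$. Let $\mathcal B_j$ be its grid of half-open cells of side $\rho_j=\pi b^{-j}/10$. We use levels $0\le j\le J$ with $b^{2J}\le d$, so $J$ is bounded.

Fix a smooth $\chi:\mathbb R^p\to[0,1]$ that is supported in $(-3,3)^p$ and equals one on $[-2,2]^p$. Put $\phi_0=\chi$ and $\phi_a(t)=t_a\chi(t)$ for $1\le a\le p$. In the local coordinate $t$ in which a cell $B$ is $[0,1)^p$, define $\varphi^B_a(x)=\phi_a(t)$, extended by zero. Set

$$M_B^\alpha=\exp\Big(-\sum_{a=0}^pQ_\alpha(\varphi_a^B)^2\Big),\qquad \Delta_B=\frac13\sum_{\alpha=1}^3(1-M_B^\alpha).$$

Thus $0\le\Delta_B\le1$, and $\langle\Delta_B\rangle$ measures how much $v$ moves under rotations localized near $B$.

The children of $B$ are indexed by $z\in\{0,\dots,b-1\}^p$ and have local coordinates $bt-z$. We color them by $z\bmod8$. Functions belonging to different children of one color have disjoint supports.

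The next lemma builds a random combination of all these functions for the price of about $b$ rotations, however many children there are.

**Lemma A.3 (Cheap random coefficients).** *Fix a cell $B$, a color class $\mathcal C$ of its children, and $a\in\{0,\dots,p\}$. There are a finite family of functions $(g_z)$ that includes $(\varphi_a^{B'})_{B'\in\mathcal C}$, and random numbers $\varsigma_z\in[-1,1]$, with the following properties.*

*(i) For all complex $w_z$ and all $\lambda\ge0$,*
$$\mathbb E\min\Big(\lambda,\Big|\sum_z\varsigma_zw_z\Big|^2\Big)\ge c\min\Big(\lambda,\sum_z|w_z|^2\Big).$$

*(ii) For every outcome, $\Psi=\sum_z\varsigma_zg_z$ satisfies $\operatorname{cost}^*(\Psi)^2\lessapprox b^2(\langle\Delta_B\rangle+\iota^2)$. If $a=0$, then $|\Psi|\le1$ and the same bound holds for $\frac12\arcsin(\Psi/2)$.*

*Proof.* **Step 1: The functions.** Write $F_0=\varphi_0^B$ and $F=(\varphi_1^B,\dots,\varphi_p^B)$. Let $z^0\in\{0,\dots,7\}^p$ represent the color, and put
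$$\mathcal Z=\{z\in z^0+8\mathbb Z^p:|z|_\infty\le3b+3\}.$$
Fix a smooth $\pi$-periodic $\chi_1$ with values in $[0,1]$ that vanishes on $[0,4/5]$ and has $\chi_1(1)=1$. Define

$$g_z=\chi_1(F_0)\,\phi_a(bF-z),\qquad z\in\mathcal Z.$$

These functions have disjoint supports.

Suppose $z$ indexes a child $B'$. Then $\phi_a(b\,\cdot-z)$ vanishes outside $[-3/2,3/2]^p$. If $|t|_\infty\le2$, then $(F_0,F)=(1,t)$, so $g_z=\varphi_a^{B'}$ at that point. Otherwise $F_0\le4/5$ or $|F|_\infty>8/5$, and both functions vanish. Hence $g_z=\varphi_a^{B'}$ everywhere.

**Step 2: The coefficients.** Choose $m=O(\log d)$ with $e^{-m/96}\le\frac14|\mathcal Z|^{-2}$. Take independent uniform $\omega_l\in[0,2\pi]^p$ and $\vartheta_l\in[0,2\pi]$, and put

$$h(z)=\frac14\sum_{l=1}^m\cos(\omega_l\cdot z+\vartheta_l),\qquad \varsigma_z=\cos h(z).$$

Let $e\in\mathbb Z^{\mathcal Z}$ with $0<\|e\|_1\le4$. The variable $X=\frac14\sum_ze_z\cos(\omega_1\cdot z+\vartheta_1)$ is symmetric, with $|X|\le1$ and $\mathbb EX^2=\|e\|_2^2/32$. Since $0\le\cos X\le1-X^2/3$,

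$$\big|\mathbb Ee^{i\sum_ze_zh(z)}\big|=(\mathbb E\cos X)^m\le e^{-m/96}.$$

All mixed moments of the $\varsigma_z$ up to order four are therefore within $\frac14|\mathcal Z|^{-2}$ of those of independent cosines of uniform angles. Consequently,

$$\mathbb E\Big|\sum_z\varsigma_zw_z\Big|^2\ge\tfrac14\|w\|_2^2,\qquad \mathbb E\Big|\sum_z\varsigma_zw_z\Big|^4\le\|w\|_2^4.$$

The Paley–Zygmund inequality gives (i).

**Step 3: The cost.** Call a function *cheap* if its cost is $\lessapprox b(\langle\Delta_B\rangle+\iota^2)^{1/2}$. By Lemma A.1(c) and subadditivity, $\lambda\varphi_{a'}^B$ is cheap for all $a'$ and all real $|\lambda|\le Cb$.

Let $\operatorname{saw}$ be a smooth 8-periodic function that equals the identity on $[-3,3]$. Applying it coordinatewise, put

$$\tilde F=bF-\operatorname{saw}(bF-z^0),\qquad \tilde F^0=-\operatorname{saw}(-z^0).$$

Then $\tilde F=z$ wherever $g_z\ne0$.

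The function $\frac12\omega_l\cdot(\tilde F-\tilde F^0)$ is a sum of two kinds of terms. The first are multiples $O(b)F_{a'}$. The second are smooth $\pi$-periodic functions of $\pi bF_{a'}/8$ that vanish at zero. It is therefore cheap by Lemma A.1(b). By Lemma A.1(a) and $m=O(\log d)$, the function $F''=\frac12[h(\tilde F)-h(\tilde F^0)]$ is cheap as well. Finally,

$$\Psi=\chi_1(F_0)\,\cos\big(2F''+h(\tilde F^0)\big)\sum_{z\in z^0+8\mathbb Z^p}\phi_a(bF-z).$$

This is a smooth $\pi$-periodic function of the cheap functions $F_0$, $F''$ and $\pi bF_{a'}/8$. It vanishes at zero and has uniformly bounded derivatives. For $a=0$ it is bounded by one, so $\frac12\arcsin(\Psi/2)$ has the same properties. Lemma A.1(b) gives (ii). □

Let $\psi(t)=t/(1+t)$. This function is operator monotone on $[0,\infty)$, and $\psi(\lambda t)\le\lambda\psi(t)$ for $\lambda\ge1$.

**Proposition A.4 (One scale).** *For every color class $\mathcal C$ of children of $B$,*

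$$\psi\Big(\sum_{B'\in\mathcal C}\Delta_{B'}\Big)\lessapprox b^2(\Delta_B+\iota^2).$$

*Proof.* Fix $\alpha$ and $a$. The operators $Q_\alpha(g_z)$ commute, so Lemma A.3(i) applies in a common eigenbasis. With Lemmas A.1(c) and A.3(ii), it gives

$$\Big\langle\min\Big(1,\sum_{B'\in\mathcal C}Q_\alpha(\varphi_a^{B'})^2\Big)\Big\rangle\le C\,\mathbb E\langle\min(1,Q_\alpha(\Psi)^2)\rangle\lessapprox b^2(\langle\Delta_B\rangle+\iota^2).$$

Put $M^\alpha=\prod_{B'\in\mathcal C}M^\alpha_{B'}$. Summing over $a$, and using that $v$ is arbitrary, we obtain

$$1-M^\alpha\lessapprox b^2(\Delta_B+\iota^2). \tag{3}$$

To combine the three axes, we use that any positive contractions $M^1,M^2,M^3$, with product $\Omega=M^3M^2M^1$, satisfy

$$c\sum_\alpha(1-M^\alpha)\le1-\Omega^\dagger\Omega\le C\sum_\alpha(1-M^\alpha). \tag{4}$$

Indeed, put $w_\alpha=M^\alpha w_{\alpha-1}$ and $e_\alpha=\|(1-M^\alpha)^{1/2}w_{\alpha-1}\|$. The loss $\|w_0\|^2-\|w_3\|^2$ lies between $\sum e_\alpha^2$ and $2\sum e_\alpha^2$. Since $\|w_\alpha-w_{\alpha-1}\|\le e_\alpha$, the numbers $e_\alpha$ and $\|(1-M^\alpha)^{1/2}w_0\|$ differ by at most $\sum_{\alpha'<\alpha}e_{\alpha'}$. This proves (4).

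In our case $\Omega=\prod_{B'}\Omega_{B'}$ with $\Omega_{B'}=M^3_{B'}M^2_{B'}M^1_{B'}$, and operators of different children commute. Therefore

$$1-\Omega^\dagger\Omega=1-\prod_{B'}\Omega_{B'}^\dagger\Omega_{B'}\ge\psi\Big(\sum_{B'}(1-\Omega_{B'}^\dagger\Omega_{B'})\Big)\ge c\,\psi\Big(\sum_{B'}\Delta_{B'}\Big).$$

The last step uses (4) for each child and operator monotonicity. The left side is bounded by (3) and (4). □

**Proposition A.5 (All scales).** *Let $\nu$ be a measure with $\nu(B)\le K'b^{-2j}$ for all $B\in\mathcal B_j$ and all $j\le J$. Then, for every level $j_1\le J$ and every window,*

$$\sum_{B\in\mathcal B_{j_1}}\nu(B)\langle\Delta_B\rangle\lessapprox K'b^2(\delta^2+d^{-20}).$$

*Proof.* For $B\in\mathcal B_j$ with $j\le j_1$, put

$$\tilde\Delta_B=\Delta_B+\iota^2b^{p(J-j)},\qquad \Gamma_B=\sum_{B''\in\mathcal B_{j_1},\ B''\subseteq B}\nu(B'')\Delta_{B''}.$$

Then $0\le\Gamma_B\le\nu(B)$. A cell has $b^p$ children, and $\psi(t+t')\le\psi(t)+t'$ for scalars $t'\ge0$. Hence Proposition A.4 implies $\psi(\sum_{\mathcal C}\tilde\Delta_{B'})\lessapprox b^2\tilde\Delta_B$.

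We prove by downward induction on $j$ that

$$b^{2j}\Gamma_B/K'\lessapprox b^2\tilde\Delta_B. \tag{5}$$

For $j=j_1$ this follows from the hypothesis on $\nu$. For $j<j_1$, fix a color class and put $X=b^{2j}\sum_{B'\in\mathcal C}\Gamma_{B'}/K'$.

The hypothesis on $\nu$ gives $0\le X\le1$. The induction hypothesis gives $X\lessapprox\sum_{\mathcal C}\tilde\Delta_{B'}$, because the factor $b^2$ cancels against the change of scale. By operator monotonicity,

$$X\le2\psi(X)\lessapprox\psi\Big(\sum_{\mathcal C}\tilde\Delta_{B'}\Big)\lessapprox b^2\tilde\Delta_B.$$

Summing over the $8^p$ colors proves (5).

For each of the $10^p$ cells of level zero, $\varphi_a^B$ is a constant plus a fixed smooth $\pi$-periodic function of $\mathsf x_1,\dots,\mathsf x_p$ that vanishes at zero. Lemmas A.1 and A.2 give $\langle\tilde\Delta_B\rangle\lessapprox\delta^2+d^{-20}$. Now sum (5) over these cells. □

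### A.3 Margins of a Random Circuit

We first show that a random sample supplies a measure $\nu$ for Proposition A.5. Let $1\le k\le N_*/b^4$ and put $\lambda_j=kKb^{1-2j}$. Choose $J$ minimal with $\lambda_J\le1$. Since $\lambda_0>1$, we have $\lambda_J>b^{-2}$ and hence $b^{2J}\le d/b$. In particular, $4\rho_J\ge d^{-1/2}$.

Call $i$ *crowded from the left* if, for some $j\le J$, at least $\lambda_j$ of $x_1,\dots,x_{i-1}$ lie within torus distance $4\rho_j$ of $x_i$. Define *crowded from the right* with $x_{i+1},\dots,x_k$. Let $I$ be the set of indices that are crowded from neither side, and let $\nu$ give mass $1/k$ to each $x_i$ with $i\in I$.

**Lemma A.6 (Random inputs are well spread).** *For independent draws from $\mu$ and fixed $\beta>0$,*
$$\Pr[\,|I|<(1-\beta)k\,]\le b^{-\beta k/4}.$$
*For any sample, if $i\in I$ and $x_i\in B\in\mathcal B_J$, then $\varphi_0^B$ is the indicator $1_i$ of the index $i$. Moreover, for every $j\le J$,*

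$$\sum_{B\in\mathcal B_j}\nu(B)\langle\Delta_B\rangle\lessapprox Kb^5\delta^2+d^{-10}. \tag{6}$$

*Proof.* A torus ball lifts to boundedly many balls meeting $[0,2\pi]^p$. Condition on the predecessors of $x_i$. By (1), the expected number of them within $4\rho_j$ of $x_i$ is at most $CkK\rho_j^2\le C\lambda_j/b$. Thus $i$ is crowded from the left with conditional probability at most $C/b$.

The same holds from the right. A union bound over subsets of indices gives failure probability at most $2\cdot2^k(C/b)^{\beta k/2}\le b^{-\beta k/4}$.

If $i\in I$, no other input lies within $4\rho_J$ of $x_i$, because $\lambda_J\le1$. This proves the second claim.

For the third, consider the largest index of $I$ whose input lies in a given cell of level $j$. It shows that the cell contains fewer than $\lambda_j+1\le2b^2\lambda_j$ inputs from $I$. Proposition A.5 therefore applies with $K'=2Kb^3$. □

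**Theorem A.7 (Restatement of Theorem 3.1).** *If $N_*\ge d^\epsilon$, the margin distribution function is uniformly within $\beta$ of $H$, except with $\mathbb P$-probability at most $\exp(-N_*d^{-\epsilon})$.*

*Proof.* Laws on $[-1,1]$ are determined by their moments, and $H$ is continuous. By compactness, it suffices to match the first $q_0$ moments to accuracy $\beta_0$, where $q_0$ and $\beta_0$ depend only on $\beta$ and $n$.

Fix $q\le q_0$, and put

$$\Upsilon(U)=\langle0|U^\dagger OU|0\rangle^q-\int u^q\,dH,\qquad \Xi(\theta)=\mathbb E_{\mathcal D}\big[y^q\,\Upsilon(U_\theta(x))\big].$$

Odd moments of $H$ vanish, so $\Xi$ is the error in the $q$-th moment of the margin. The function $\Upsilon$ is a matrix coefficient of a fixed representation $\varrho$ without invariant vectors, namely the complement of the invariants in $\mathrm{Ad}^{\otimes q}$.

Take $\tau=\epsilon/10$, and let $k$ be the largest even integer not exceeding $N_*/b^8$. Then $k\ge N_*/(2b^8)$. The representation $\Pi(g)=\bigotimes_i\varrho(g_i)$ satisfies (2), and

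$$\mathbb E_\theta\,\Xi^k\le C^k\,\mathbb E_{x_1,\dots,x_k}\big\|\mathbb E_\theta\Pi(U_\theta)\big\|. \tag{7}$$

Suppose $|I|\ge k/2$. If $B\in\mathcal B_J$ contains $x_i$ with $i\in I$, then

$$\sum_{\text{triples}}\Delta_B\ge\frac13\sum_{\text{triples}}\big(1-e^{-Q_1(1_i)^2}\big)\ge c.$$

The last step holds because the middle expression is a fixed operator on the $i$-th tensor factor, and any vector in its kernel would be invariant.

By (6), every unit vector and every window satisfy $\delta^2\ge1/(Kb^6)$. The windows are independent, so

$$\|\mathbb E_\theta\Pi(U_\theta)\|\le\exp\big(-r/(2Kb^6)\big)\le\exp(-N_*/b^7)\le e^{-bk}.$$

Lemma A.6 and (7) now give $\mathbb E\,\Xi^k\le C^k(b^{-k/8}+e^{-bk})$. By Markov's inequality, $\mathbb P\{|\Xi|>\beta_0\}\le e^{-k}$. A union bound over $q$ proves the theorem. The statement about the risk follows from $\Pr[yf_\theta<0]\le R(\theta)\le\Pr[yf_\theta\le0]$. □

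### A.4 Gradient Descent

We first show that a nearly invariant vector cannot concentrate where the gradient contributions of the samples cancel. This gives a gradient lower bound outside an exponentially small set.

Fix training inputs with $k=N\le N_*/b^{10}$, and take $I$, $J$ and $\nu$ as above. Consider tuples $\xi=(\xi_i)$ of traceless Hermitian matrices with $\|\xi_i\|_F\le1$. The group acts by $g\cdot\xi=(g_i\xi_ig_i^\dagger)$. Put

$$\mathsf e(\xi)=\frac1N\sum_{i\in I}\|\xi_i\|_F^2,\qquad \mathsf Z(\xi)=\frac1{\sqrt N}\sum_{i=1}^N\operatorname{tr}(Z_0\xi_i),\qquad \kappa=\frac1{Kb^7}\le\frac12.$$

For fixed $\xi$, define
$$\mathcal V(g)=1-\Big(1-\frac{\mathsf Z(g\cdot\xi)^2}{DN}\Big)^{DN}.$$
Since $\mathsf Z^2\le DN$, we have $\frac12\min(1,\mathsf Z^2)\le\mathcal V\le\min(1,\mathsf Z^2)$.

Let $\Pi$ be left translation on the subspace of $L^2(G^N)$ formed by polynomials of degree at most $2DNd$ in the entries of the $\mathrm{Ad}(g_i)$. Its irreducible components occur in tensor powers of $\bigoplus_i\mathrm{Ad}(g_i)$ of at most this order, so (2) holds. For a function on $G^N$, the bracket $\langle\cdot\rangle$ denotes its mean under the density $|v|^2$.

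**Lemma A.8 (No persistent cancellation).** *Fix $\beta>0$. If $\mathsf e(\xi)\ge\beta$, then $\kappa\langle\mathcal V\rangle+\delta^2\ge\kappa/b$ for every unit vector $v$ and every window.*

*Proof.* For a function $0\le\Theta\le\lambda$ and $h\in G^N$, the triangle inequality gives

$$\langle\Theta(h\,\cdot)\rangle\le2\langle\Theta\rangle+2\lambda\|\Pi(h)v-v\|^2. \tag{8}$$

Fix a triple, and put
$$\zeta_i(g)=\operatorname{tr}\big((\sigma_1+i\sigma_2)g_i\xi_ig_i^\dagger\big),\qquad \Sigma(w)=N^{-1/2}\sum_iw_i\zeta_i.$$
Translation by $e^{\pm iF\sigma_3}$ multiplies $\zeta_i$ by $e^{\mp2iF_i}$.

Let $|\Psi|\le1$ and $F=\frac12\arcsin(\Psi/2)$. The two translates of $\Sigma(w)$ then differ by $\pm i\Sigma(w\Psi)$. Hence (8) yields

$$\langle\min(\lambda,|\Sigma(w\Psi)|^2)\rangle\le8\langle\min(\lambda,|\Sigma(w)|^2)\rangle+8\lambda\operatorname{cost}(F)^2. \tag{9}$$

We track the quantities
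$$\mathcal E_j=\sum_{B\in\mathcal B_j}\big\langle\min\big(\nu(B),|\Sigma(\varphi_0^B)|^2\big)\big\rangle.$$

**Top level.** Both $\sigma_1$ and $\sigma_2$ are constant conjugates of $Z_0$. By (8) and Lemma A.2, $\langle\min(1,|\Sigma(1)|^2)\rangle\le C(\langle\mathcal V\rangle+\delta^2)$. Apply (9) with $w=1$, $\lambda=1$ and $\Psi=\varphi_0^B$ for $B\in\mathcal B_0$. Lemmas A.1(b) and A.2 bound the cost, and we get

$$\mathcal E_0\lessapprox\langle\mathcal V\rangle+\delta^2+\iota^2.$$

**Passing down a level.** For $B\in\mathcal B_j$ and a color class $\mathcal C$, apply (9) with $w=\varphi_0^B$, $\lambda=\nu(B)$, and $\Psi$ from Lemma A.3 with $a=0$. Note that $\varphi_0^B\varphi_0^{B'}=\varphi_0^{B'}$ for every child. Averaging over the coefficients gives

$$\Big\langle\min\Big(\nu(B),\sum_{B'\in\mathcal C}|\Sigma(\varphi_0^{B'})|^2\Big)\Big\rangle\lessapprox\big\langle\min\big(\nu(B),|\Sigma(\varphi_0^B)|^2\big)\big\rangle+\nu(B)\,b^2(\langle\Delta_B\rangle+\iota^2).$$

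The left side dominates the contribution of $\mathcal C$ to $\mathcal E_{j+1}$. Summing and using (6),

$$\mathcal E_{j+1}\lessapprox\mathcal E_j+\delta^2/\kappa+d^{-9}.$$

**Bottom level.** By Lemma A.6, $\mathcal E_J=\frac1N\sum_{i\in I}\langle\min(1,|\zeta_i|^2)\rangle$. Parseval's identity for Pauli strings gives $\sum_{\text{triples}}|\zeta_i|^2\ge D\|\xi_i\|_F^2$. Therefore $\sum_{\text{triples}}\mathcal E_J\ge\mathsf e(\xi)$.

Altogether $\beta\lessapprox\langle\mathcal V\rangle+\delta^2/\kappa+d^{-9}$, which implies the claim. □

For $0\le w<r$, let $V_w\in G^N$ be the product of all layers before window $w$.

**Proposition A.9 (Uniform gradient bound).** *Fix $\beta>0$. Outside a set of $\mathbb P$-probability at most $\exp(-N_*/b^9)$,*

$$\sum_{w<r}\mathsf Z(V_w\cdot\xi)^2\ge\frac r{32b}\qquad\text{for all }\xi\text{ with }\mathsf e(\xi)\ge\beta.$$

*Proof.* First fix $\xi$ with $\mathsf e(\xi)\ge\beta/2$. Let $T_w$ be the transfer operator of window $w$. Starting from $v_0=1$, put

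$$v_w'=(1-\kappa\mathcal V)v_w,\qquad v_{w+1}=T_wv'_w.$$

All these polynomials have degree at most $2DNd$. We have $\|v_w\|^2-\|v_w'\|^2\ge\kappa\langle v'_w,\mathcal Vv'_w\rangle$. Lemma A.8 thus gives

$$\|v_w\|^2-\|v_{w+1}\|^2\ge\frac\kappa b\|v_w'\|^2\ge\frac\kappa b\|v_{w+1}\|^2.$$

Consequently, for Haar-random $g\in G^N$ independent of $\theta$,

$$\mathbb E_{\theta,g}\prod_{w<r}\big(1-\kappa\mathcal V(V_wg)\big)=\int v_r\le\|v_r\|\le e^{-r\kappa/(4b)}.$$

Since $1-\kappa\mathcal V\ge e^{-2\kappa\mathcal V}$ and $\mathcal V\le\mathsf Z^2$, Markov's inequality gives

$$\Pr_{\theta,g}\Big[\sum_w\mathsf Z(V_wg\cdot\xi)^2\le\frac r{16b}\Big]\le e^{-r\kappa/(8b)}\le e^{-cN_*/b^8}.$$

Now draw $\xi$ uniformly from the product of the unit balls. This law and the function $\mathsf e$ are invariant under $G^N$. Hence the event

$$\mathsf e(\xi)\ge\beta/2\quad\text{and}\quad\sum_w\mathsf Z(V_w\cdot\xi)^2\le r/(16b) \tag{10}$$

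has probability at most $e^{-cN_*/b^8}$ over $(\theta,\xi)$.

Suppose the proposition's inequality fails at $\theta$ with witness $\xi^*$. Then (10) holds for every $\xi$ with $\max_i\|\xi_i-\xi_i^*\|_F\le d^{-2}$. These tuples have probability at least $d^{-CN}$. By Fubini's theorem, the set of such $\theta$ has probability at most $d^{CN}e^{-cN_*/b^8}\le\exp(-N_*/b^9)$. □

**Lemma A.10 (Density of the iterates).** *For every $S$ and every measurable set $\mathcal A$, $\Pr_{\theta_0}[\theta_t\in\mathcal A]\le e^{Ct}\,\mathbb P(\mathcal A)$. Moreover,*
$$\mathcal L(\theta_{t+1})\le\mathcal L(\theta_t)-\frac\eta{2d}\|\nabla\mathcal L(\theta_t)\|^2.$$

*Proof.* All first and second partial derivatives of $f_\theta$ are bounded by one. Those of $\mathcal L$ are therefore bounded by $C_\ell$. The matrix $A=\frac\eta d\nabla^2\mathcal L$ satisfies $\|A\|\le\|A\|_F\le\frac12$ and $|\operatorname{tr}A|\le\frac12$. This gives the descent inequality, and shows that the update is a diffeomorphism of the parameter torus.

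Its Jacobian satisfies $\ln\det(1-A)\ge-\operatorname{tr}A-\|A\|_F^2\ge-1$. The update moves $\theta$ by at most $\frac12$ in $\ell_1$, which changes the log-density of $\mathbb P$ by at most $C$. The image of $\mathbb P$ under one step is thus at most $e^C\mathbb P$. Now iterate. □

**Theorem A.11 (Restatement of Theorem 4.1).** *With probability $1-o(1)$, all of the first $t_*$ iterates have $|R-\frac12|\le\beta$, and all but $Nd^\epsilon$ of them have $\hat R_S\le\bar\ell/\ell(-1)+\beta$.*

*Proof.* Take $\tau=\epsilon/20$. By Lemma A.10, with probability $1-o(1)$ the first $t_*$ iterates avoid any given set of probability at most $\exp(-N_*d^{-\epsilon/2})$. This set may depend on $S$. Theorem 3.1 with exponent $\epsilon/2$ proves the first assertion.

The second assertion is trivial unless $N\le N_*d^{-2\epsilon}$, so we may assume $N\le N_*/b^{10}$. Choose $\beta_1\in(0,1)$ with

$$\frac{\bar\ell+\beta_1}{\ell(-1+\beta_1)}\le\frac{\bar\ell}{\ell(-1)}+\frac\beta3.$$

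By Theorem 3.1 and Hoeffding's inequality, $\mathcal L(\theta_0)\le\bar\ell+\beta_1$ with probability $1-o(1)$. By Lemma A.6, also $|I|\ge(1-\beta/3)N$ with probability $1-o(1)$.

Consider an iterate whose training error exceeds $\bar\ell/\ell(-1)+\beta$, and write $u_i=y_if_\theta(x_i)$. The loss has not increased, so at most a fraction $\bar\ell/\ell(-1)+\beta/3$ of the margins lie below $-1+\beta_1$. Hence at least $\beta N/3$ indices in $I$ have $u_i\in[-1+\beta_1,0]$. Put

$$\xi_i=\frac{y_i\ell'(u_i)}{C_\ell}\cdot\frac i2\big[U_\theta(x_i)^\dagger OU_\theta(x_i),\,|0\rangle\langle0|\big].$$

Then $\|\xi_i\|_F^2=\ell'(u_i)^2(1-u_i^2)/(2C_\ell^2)\le1$. It follows that $\mathsf e(\xi)\ge\beta_2$ for a constant $\beta_2>0$.

The derivative of $\mathcal L$ in the first $R_z$ angle on qubit $0$ in window $w$ equals $C_\ell N^{-1/2}\mathsf Z(V_w\cdot\xi)$. With probability $1-o(1)$, the iterates avoid the exceptional set of Proposition A.9 for $\beta_2$, because $b^9\le d^{\epsilon/2}$. Therefore $\|\nabla\mathcal L\|^2\ge cd/(bN)$ at every such iterate.

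Each such step lowers the loss by at least $c/(bN)$. There are thus at most $CbN\le Nd^\epsilon$ of them. □

### A.5 Typical Fits Below the Threshold

**Theorem A.12 (Restatement of Theorem 3.2).** *Typical fits exist and are at chance for $N\le d^{\min(s/2,1)-\epsilon}$ with $N\to\infty$. All fits have risk at most $2\beta$ for $N\gg d\log d$. Both statements hold with probability $1-o(1)$.*

*Proof.* Let $\mathcal I=\{\theta:\hat R_S(\theta)\le\beta\}$. Choose a clipped cross-entropy with $\bar\ell/\ell(-1)\le\beta/2$, and apply Theorem 4.1 with $\epsilon/4$ and $\beta/2$. Put $t_0=\lfloor Nd^{\epsilon/4}\rfloor$, which is $o(N_*d^{-\epsilon/4})$.

With probability $1-o(1)$ over $S$, at least half of the initializations reach $\mathcal I$ by time $t_0$. Lemma A.10 gives

$$\mathbb P(\mathcal I)\ge e^{-Ct_0}/(2t_0+2).$$

For every fixed $\beta'>0$, Theorem 3.1 then yields

$$\mathbb P\big\{|R-\tfrac12|>\beta'\ \big|\ \mathcal I\big\}\le(2t_0+2)\exp\big(Ct_0-N_*d^{-\epsilon/4}\big)\to0.$$

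For the converse, the VC dimension is less than $2d\log_2(64ed)$ (Anonymous, 2026, Theorem 3.1). The VC inequality gives $\sup_\theta|R-\hat R_S|\to0$ in probability. □

### A.6 Data of Dimension Below Two

**Theorem A.13 (Restatement of Theorem 3.3).** *Under the hypotheses of Theorem 3.3, a typical fit exists and has risk at most $2\beta$ with probability $1-o(1)$.*

*Proof.* We use the bi-invariant distance $\min_\pm\|U\pm U'\|$ on $SU(2)/\{\pm1\}$.

**Step 1: Two halves with the same law.** Let $f^*$ have $L_0$ layers, and write $L=L_0+2h$. Decompose

$$U_\theta=W_L\,V_2\,W_{L_0+h}\,V_1\,U_0.$$

Here $U_0$ is a circuit with $L_0$ layers. Each of $V_1,V_2$ consists of $h$ encoding gates and the trainable gates between them.

The map $g\mapsto Zg^{-1}Z$ fixes $R_y(x_a)$ and preserves the law of each $W_l$. The schedule is symmetric about $L_0+h+\frac12$, because $p$ divides $L_0+h$. Hence $V_1'=ZV_2^{-1}Z$ is an independent copy of the random function $V_1$.

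**Step 2: The halves often agree.** Uniform angles give $\mathbb E[W^\dagger R_y(u)W]=\cos(u/2)I$. Averaging one gate at a time,

$$\mathbb E\|V_1(x)-V_1(x')\|^2=2-2\prod_l\cos\frac{x_{a(l)}-x'_{a(l)}}2\le d\,|x-x'|_\infty^2.$$

Fix a small $\varepsilon_1>0$. Cover the support of $\mu$ by $O(d^{s/2})$ balls of radius $\varepsilon_1d^{-1/2}$, and let $\bar x$ be the center assigned to $x$. With probability at least $3/4$, the $L^2(\mu)$ distance between $V_1(x)$ and $V_1(\bar x)$ is at most $2\varepsilon_1$.

Partition the group into finitely many parts of diameter at most $\varepsilon_1$. Recording the parts visited at the centers splits this event into $\exp(O(d^{s/2}))$ classes. By Cauchy–Schwarz, $V_1$ and $V_1'$ fall in the same class with probability at least $\exp(-Cd^{s/2})$. Their $L^2(\mu)$ distance is then at most $5\varepsilon_1$.

**Step 3: Volume of accurate circuits.** Independently and with constant probability, $W_L$ and $W_{L_0+h}$ are within $\varepsilon_1$ of $iZ$, and $U_0$ is uniformly within $\varepsilon_1$ of the unitary of $f^*$. On these events $\|f_\theta-f^*\|_{L^2(\mu)}\le16\varepsilon_1$.

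Choose $\gamma>0$ with $\Pr[yf^*\le\gamma]+\gamma\le\beta/2$, and take $256\varepsilon_1^2\le\gamma^3$. Chebyshev's inequality gives $R(\theta)\le\beta/2$. Thus

$$q:=\mathbb P\{R\le\beta/2\}\ge\exp(-Cd^{s/2}).$$

**Step 4: Conditioning on the sample.** By Hoeffding's inequality, the set $\{|R-\hat R_S|>\beta/2\}$ has expected $\mathbb P$-probability at most $2e^{-\beta^2N/2}=o(q)$. With probability $1-o(1)$ over $S$, its probability is therefore $o(q)$. The fitting circuits then have probability at least $q-o(q)$, and those among them with risk above $2\beta$ have probability $o(q)$. □
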